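# ON THE SIZE OF EQUIVALENT HMMS: CONTEXT FEATURES AND MATRIX MULTIPLICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Heigold, Lehnen, Schlüter and Ney showed that a bigram Conditional Random Field (CRF) with $C$ concepts, whose features see only the current word, has the same posteriors as an HMM with $C$ states. Their best tagger also sees one word on either side. This paper studies how many states exact equivalence costs once two such context words are added. For adjacent words and vocabulary size $V$, the answer is $C\min(V,C^2)$ for almost all weights. If one of the words is moved one position further away, the answer involves the exponent $\omega$ of matrix multiplication. For $V\ge 2C^5$, almost every such CRF needs $\Omega(C^{1+\omega})$ states, and $C^{1+\omega+o(1)}$ states suffice if the context weights are small enough. Large weights can force exactly $C^4$ states. Greater distances lead to rectangular matrix multiplication. Matching bounds of the same kind hold for an explicit log-linear mixture model and its equivalent Gaussian mixture HMMs.

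**Index Terms:** CRFs, Gaussian HMMs, lower bounds, tensor rank

## 1. Introduction

Heigold et al. [1], continuing [2], showed that local normalization does not restrict the posteriors of an HMM. A Perron-Frobenius eigenvector turns a bigram CRF [3] into a generative model with the same states. Related equivalences appear in [4, 5, 6]. The tagging construction in [1], like that in [6], couples each label to a single observation. A usual reason for preferring CRFs, however, is that they can use neighboring observations [7]. In Tab. 1 of [1], the setup with such features has an error rate of 11.5%, against 14.7% for the simple model that was transformed.

We ask how far the equivalence extends to such features. Declaring a window of words to be one observation does not answer this, because the resulting HMM also generates inconsistent windows. We therefore keep the observations and allow several states per concept.

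**Definition 1** *An HMM has finitely many states $s$, each carrying a concept $c(s)$, and an uncounted boundary state* \$. *It defines*

$$p_{\rm Gen}(x_1^N,c_1^N)=\sum_{s_1^N:\,c(s_n)=c_n}p(\$|s_N)\prod_{n=1}^N p(s_n|s_{n-1})\,p(x_n|s_n),\qquad s_0=\$ .$$

*It is* equivalent *to a CRF with parameters $\Lambda$ if $p_{\rm Gen}(x_1^N)>0$ and $p_{\rm Gen}(c_1^N|x_1^N)=p_{\rm CRF}(c_1^N|x_1^N)$ for all $N\ge1$, $x_1^N$ and $c_1^N$. The least number of states of an equivalent HMM is $S(\Lambda)$.*

Our main result concerns CRFs with one context word on each side. For a large vocabulary and almost all sufficiently small context weights, $S(\Lambda)/C$ is the tensor rank of a matrix product, up to a term linear in the number of matrix entries. We know of no earlier lower bound for context features under this notion of equivalence.

The reason is that an HMM state separates the past, the current word and the future, while context features can couple each pair of the three. The first fact underlies tensor methods for HMMs [8, 9]. That three pairwise couplings form the matrix multiplication tensor is familiar from quantum information [10].

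Two obstacles remain. First, Def. 1 leaves $p_{\rm Gen}(x_1^N)$ free, so the tensor is determined only up to unknown positive weights. Arbitrary weights lead to the support rank of Cohn and Umans [11], whose comparison with ordinary rank loses a factor $3/2$ in $\omega-2$. We remove the weights without loss in the exponent. Second, fast matrix multiplication subtracts, and an HMM cannot. We place the signed terms beneath a dominant positive term, an idea going back to Turakainen [12], and show that this has only additive cost.

Sec. 2 proves the bounds for tagging. Sec. 3 transfers them to Gaussian HMMs, and Sec. 4 evaluates them on two examples.

## 2. Tagging Problem

Let the concepts be $0,\dots,C-1$ with $C\ge2$, and let there be $V$ words. Fix distances $l,r\ge1$. The CRF posterior is proportional to

$$F(c_1^N,x_1^N)=\prod_{n=1}^{N+1}A(c_{n-1},c_n)\prod_{n=1}^N B(c_n,x_n)\,a_{x_n}(c_{n-l})\,b_{x_n}(c_{n+r}).\tag{1}$$

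Here $A$ and $B$ are the arbitrary positive bigram and lexical factors of [1], and $A$ reads the boundary symbol at both ends. The context factors are $a_x(c)=\exp\beta^-(c,x)$ and $b_x(c)=\exp\beta^+(c,x)$, viewed as vectors in $\mathbb R^C$. They read a position outside the sentence as concept $0$. Omitting these boundary factors would give the same posteriors.

The *strength* of the CRF is $\max|\beta^\pm(c,x)|$. "Almost all" refers to Lebesgue measure on $(\beta^-,\beta^+)$, with an exceptional set independent of $A$ and $B$. Throughout,

$$\gamma=l+r-2,\qquad K=C^\gamma,\qquad k=\max(l,r).$$

Let $R(n,m)$ be the least number of real rank-one matrices whose span contains $X\otimes I_m$ for all $X\in\mathbb R^{n\times n}$. This is the tensor rank of multiplying an $n\times n$ by an $n\times m$ matrix. Put $\omega(\gamma)=\inf_{n\ge2}\log_nR(n,n^\gamma)$. Then $R(n,n^\gamma)=n^{\omega(\gamma)+o(1)}$, and $\omega(1)=\omega$ is the usual exponent [13], which satisfies $2\le\omega<2.38$ [14].

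**Theorem 1** *If $l=r=1$, then $S(\Lambda)=C\min(V,C^2)$ for almost all context weights.*

**Theorem 2** *Let $l,r\ge1$.*

*(a) If $V\ge2C^3K^2$, then for almost all context weights*
$$S(\Lambda)\ \ge\ C\,R(C-1,K)\ \ge\ C\,\big(R(C,K)-2CK\big).$$

*(b) There is $\delta_0=\delta_0(C,l,r)>0$ such that, for every $V$, strength at most $\delta_0$ implies*
$$S(\Lambda)\ \le\ C\,\big(R(C,K)+3CK\big).$$

*(c) For every $\eta>0$ there are $\kappa,\kappa'$, depending only on $\eta,l,r$, such that strength at most $C^{-\kappa}$ implies $S(\Lambda)\le\kappa' C^{1+\omega(\gamma)+\eta}$.*

Note that $R(C-1,K)\ge(C-1)^{\omega(\gamma)}$, and that $R(C,K)\ge CK$ because the span contains the identity. For fixed $l,r$, it follows that $S(\Lambda)=C^{1+\omega(\gamma)+o(1)}$ wherever both (a) and (b) apply.

**Normalization.** A *weighted model* is defined like an HMM, but with arbitrary nonnegative transition and emission weights. The next lemma is the transformation of [1].

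**Lemma 1** *A weighted model that gives every nonempty sentence positive total weight has the same posteriors as an HMM with no more states.*

**Proof** Divide the emission weights of each state by their sum, and multiply its incoming transitions by that sum. Delete the states that lie on no positive path from boundary to boundary. The resulting transition matrix $Q$, including the boundary state, is irreducible. By the Perron-Frobenius theorem, $Q\psi=\nu\psi$ for some $\nu>0$ and some positive vector $\psi$. Set $p(s|s')=Q_{s's}\psi_s/(\nu\psi_{s'})$. These probabilities are normalized. Every path emitting $N$ words has its weight multiplied by $\nu^{-N-1}$, which cancels in the posterior. ■

For example, take the windows $(c_{n-l},\dots,c_{n+r})$ as states, with transitions that shift the window. Allow entry only if the first $l$ entries are $0$, and exit only if the last $r$ entries are $0$. Put $A$ on the transitions and the other factors of Eq. (1) on the emissions. This gives

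$$S(\Lambda)\le C^{l+r+1}\quad\text{for all }\Lambda.\tag{2}$$

**Past, present and future.** An equivalent HMM satisfies $p_{\rm Gen}=gF$, where $g>0$ depends only on the words. Consider sentences with positions $-k,\dots,k$. Fix $c_0=c$, and let $M_c$ be the number of states carrying $c$. We vary the following entries and fix all others:

- the present word $x=x_0$;
- in the past, $i=c_{-l}$, $\ t=(c_{1-l},\dots,c_{-1})$ and $y'=(x_{1-r},\dots,x_{-1})$;
- in the future, $j=c_r$, $\ t'=(c_1,\dots,c_{r-1})$ and $y=(x_1,\dots,x_{l-1})$.

The factors of Eq. (1) involving $x$ are $B(c,x)a_x(i)b_x(j)$. Those linking past and future are

$$P(t,y)=\prod_{m=1}^{l-1}a_{y_m}(t_m),\qquad P'(t',y')=\prod_{m=1}^{r-1}b_{y'_m}(t'_m).$$

Every other factor involves only the past or only the future. Expand $p_{\rm Gen}$ over the state at position $0$, and divide by these one-sided factors. We obtain

$$\tilde g(x,y,y')\,a_x(i)\,b_x(j)\,P(t,y)\,P'(t',y')=\sum_{s:\,c(s)=c}p(x|s)\,f_s(i,t,y')\,h_s(j,t',y),\tag{3}$$

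where $\tilde g>0$, and $f_s,h_s\ge0$ are rescaled forward and backward probabilities.

**Proof of Theorem 1** For $l=r=1$, Eq. (3) places all matrices $a_xb_x^\top$ in a space of dimension at most $M_c$. They span a space of dimension $\min(V,C^2)$ outside the zero set of a polynomial in the $a_x,b_x$. This polynomial is nonzero, as the choice of unit vectors shows. Summing over $c$ gives the lower bound.

Eq. (2) gives $C^3$ states. For $CV$ states, let state $(c,x)$ emit only $x$, with weight $B(c,x)$. Give the transition to $(c',x')$ the weight $A(c,c')a_{x'}(c)b_x(c')$, use $A$ for entry and exit, and apply Lemma 1. ■

**Removing the unknown marginal.** For a linear space $\mathcal U$ of $CK\times CK$ matrices, define

$$Z(\mathcal U)=\{(a,b)\in\mathbb R^{C}\times\mathbb R^C:\ ab^\top\otimes\operatorname{diag}(g)\in\mathcal U\text{ for some }g\in(0,\infty)^K\}.$$

**Lemma 2** *Suppose that the vectors $a_x$ span $\mathbb R^C$, and so do the vectors $b_x$. For every equivalent HMM and every $c$, there is a space $\mathcal U$, spanned by $M_c$ matrices of rank at most one, such that $(a_x,b_x)\in Z(\mathcal U)$ for all $x$.*

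**Proof** Restrict each $y_m$ to $C$ words with independent vectors $a$, and each $y'_m$ to $C$ words with independent vectors $b$. Then $P$ and $P'$ are Kronecker powers of invertible matrices. Multiply Eq. (3) by $P^{-1}(z,t)\,P'^{-1}(z',t')$ and sum over $t,t'$. With brackets denoting indicators, the left side becomes

$$\tilde g(x,y,y')\,a_x(i)\,b_x(j)\,[z=y]\,[y'=z'].$$

With rows $(i,z,y')$ and columns $(j,y,z')$, this is $a_xb_x^\top\otimes\operatorname{diag}\tilde g(x,\cdot,\cdot)$. Each term on the right is still $p(x|s)$ times a function of the row times a function of the column. Neither function depends on $x$. ■

The diagonal may depend on $x$ in any way. The next lemma shows that this freedom is of little use once an open set of pairs has to be served.

**Lemma 3** *If $\mathcal U$ is spanned by $M$ matrices of rank at most one and $Z(\mathcal U)$ has nonempty interior, then $M\ge R(C-1,K)$.*

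**Proof** The vectors $g\in\mathbb R^K$ with $ab^\top\otimes\operatorname{diag}(g)\in\mathcal U$ form the kernel of a matrix $L(a,b)$ with polynomial entries. Its rank is maximal outside a proper algebraic subset. Hence we can choose $(a^*,b^*)\in Z(\mathcal U)$ where the rank is maximal and $a^*,b^*\ne0$. Let $g^*$ be a positive kernel vector at this point.

The rank is constant nearby. So the orthogonal projection $g(a,b)$ of $g^*$ onto $\ker L(a,b)$ is continuous there, and $g(a^*,b^*)=g^*$.

Choose surjective linear maps $\Pi,\Pi':\mathbb R^C\to\mathbb R^{C-1}$ with $\Pi a^*=\Pi'b^*=0$. The space

$$\mathcal U'=\big(\Pi\otimes\operatorname{diag}(g^*)^{-1}\big)\ \mathcal U\ (\Pi'\otimes I_K)^\top$$

is again spanned by $M$ matrices of rank at most one. For any $\xi,\zeta\in\mathbb R^C$ and small $\epsilon\neq0$, it contains

$$\epsilon^2\,(\Pi\xi)(\Pi'\zeta)^\top\otimes\operatorname{diag}(g^*)^{-1}\operatorname{diag}g(a^*+\epsilon\xi,\,b^*+\epsilon\zeta).$$

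Divide by $\epsilon^2$ and let $\epsilon\to0$. Since $\mathcal U'$ is a fixed closed subspace, it contains $(\Pi\xi)(\Pi'\zeta)^\top\otimes I_K$. These matrices span all $X\otimes I_K$ with $X\in\mathbb R^{(C-1)\times(C-1)}$. ■

**Proof of Theorem 2(a)** We use the following facts on semialgebraic sets [15, Ch. 4]. Such a set has less than full dimension exactly when its interior is empty, and it then has measure zero. Projections do not increase dimension. A set whose fibers over $\mathbb R^p$ have dimension at most $q$ has dimension at most $p+q$.

Let $M=R(C-1,K)-1$, so that $M<C^2K$. A list of $M$ pairs of vectors in $\mathbb R^{CK}$ is a point $\theta\in\mathbb R^{2CKM}$. Let $\mathcal U_\theta$ be the span of their outer products. By Lemma 3, every $Z(\mathcal U_\theta)$ has dimension at most $2C-1$. The semialgebraic set

$$\{(\theta,(a_x,b_x)_x):\ (a_x,b_x)\in Z(\mathcal U_\theta)\text{ for all }x\}$$

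therefore has dimension at most $2CKM+V(2C-1)<2CV$. Its projection to the coordinates $(a_x,b_x)_x\in\mathbb R^{2CV}$ is a null set. The spanning assumption of Lemma 2 also fails only on a null set, and taking logarithms preserves null sets.

Outside these sets, Lemma 2 gives $M_c>M$ for every $c$, which is the first inequality. For the second, each of the $2C-1$ entries in the last row and column of $X$ can be handled by $K$ rank-one matrices. Thus $R(C,K)\le R(C-1,K)+(2C-1)K$. ■

**From an algorithm to an HMM.** Let $d\ge C$ and $m=d^\gamma$, and number all coordinates from $0$. An *anchored decomposition* of length $M$ is an identity

$$X\otimes I_m=\sum_{s=1}^M w_s\,\langle E_s,X\rangle\,u_sv_s^\top\qquad(X\in\mathbb R^{d\times d})\tag{4}$$

with $w_s>0$ and $E_s(0,0)=u_s(0)=v_s(0)=1$. All other entries may have either sign.

**Lemma 4** *There is an anchored decomposition of length $M=R(d,m)+3dm$.*

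**Proof** The left side of Eq. (4) is a tensor in $\mathbb R^{d^2}\otimes\mathbb R^{dm}\otimes\mathbb R^{dm}$ of rank $R(d,m)$, whose entry $(0,0,0)$ is $1$. Split each space into the span of the unit vector $e_0$ and its orthogonal complement. The tensor splits into a three-way block, three matrix blocks, three vector blocks and the scalar $1$.

We use terms $\frac1M(e_0+\xi_1)\otimes(e_0+\xi_2)\otimes(e_0+\xi_3)$ with all $\xi_i\perp e_0$, in three stages.

1. The three-way block is a projection of the tensor, so $R(d,m)$ terms reproduce it.
2. The remaining error in each matrix block has rank at most $dm-1$. Correct it with $dm-1$ terms in which the vector not belonging to that block is zero. These terms affect neither the three-way block nor the other matrix blocks.
3. Correct each vector block with one term in which the other two vectors are zero.

There are $R(d,m)+3(dm-1)+3=M$ terms, so the scalar block is also correct. ■

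Fix an anchored decomposition. Let $H\ge1$ bound the absolute values of the entries of all $E_s,u_s,v_s$. Put

$$\tau=\frac1{2d^{\,l+r}H^2},\qquad D=\operatorname{diag}(1,\tau,\dots,\tau)\in\mathbb R^{d\times d}.$$

Encode the concepts by $\phi_0=e_0$ and $\phi_c=e_0+e_c$ for $c\ge1$. Encode the words by

$$\lambda_x=a_x(0)e_0+\tau^{-l}\sum_{c=1}^{C-1}\big(a_x(c)-a_x(0)\big)e_c,\qquad
\rho_x=b_x(0)e_0+\tau^{-r}\sum_{c=1}^{C-1}\big(b_x(c)-b_x(0)\big)e_c .$$

These vectors satisfy

$$\phi_c^\top D^l\lambda_x=a_x(c),\qquad \rho_x^\top D^r\phi_c=b_x(c).\tag{5}$$

On index tuples $(i_1^l,j_1^r)\in\{0,\dots,d-1\}^{l+r}$, define

$$U_{c,s}(i_1^l,j_1^r)=u_s(i_1;\,i_2^l,j_2^r)\,\phi_c(j_1),\qquad
W_{c,s}(i_1^l,j_1^r)=v_s(j_r;\,i_1^{l-1},j_1^{r-1})\,\phi_c(i_l).$$

The index before the semicolon belongs to $X$ in Eq. (4), and the others belong to $I_m$.

The weighted model has the $CM$ states $(c,s)$, where $(c,s)$ carries $c$. Its entry and exit weights are those of $A$. With $\mathbf D=D^{\otimes(l+r)}$, its other weights are

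$$\begin{aligned}
\text{transition }(c,s)\to(c',s'):&\quad A(c,c')\;W_{c,s}^\top\mathbf D\,U_{c',s'},\\
\text{emission of }x\text{ in }(c,s):&\quad B(c,x)\;w_s\,\lambda_x^\top E_s\rho_x .
\end{aligned}\tag{6}$$

**Lemma 5** *This model gives $(c_1^N,x_1^N)$ the total weight $F(c_1^N,x_1^N)$. If the strength is at most $\tau^{k+1}/4$, all its weights are positive.*

**Proof** We first compute the total weight. Let $T(c,x)=\sum_s w_s(\lambda_x^\top E_s\rho_x)\,U_{c,s}W_{c,s}^\top$. Apply Eq. (4) to $X=\lambda_x\rho_x^\top$. The entry of $T(c,x)$ in row $(i,j)$ and column $(i',j')$ is

$$\lambda_x(i_1)\,\phi_c(j_1)\,\phi_c(i'_l)\,\rho_x(j'_r)\prod_{p<l}[i'_p=i_{p+1}]\prod_{p<r}[j'_p=j_{p+1}].\tag{7}$$

Let $\mathbf e$ be the unit vector of the all-zero tuple. Since $\mathbf e^\top U_{c,s}=W_{c,s}^\top\mathbf e=1$, the total weight without the factors $A$ and $B$ is

$$\mathbf e^\top T(c_1,x_1)\,\mathbf D\,T(c_2,x_2)\,\mathbf D\cdots\mathbf D\,T(c_N,x_N)\,\mathbf e .$$

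By Eq. (7), this product operates two queues, of lengths $l$ and $r$. At position $n$, the vector $\phi_{c_n}$ enters the first queue. It is multiplied by $D$ exactly $l$ times and is then paired with $\lambda_{x_{n+l}}$. Likewise, $\rho_{x_n}$ enters the second queue and is paired with $\phi_{c_{n+r}}$ after $r$ multiplications. By Eq. (5), these pairings are the context factors within the sentence.

At the two ends, the remaining vectors are paired with $e_0$, which $D$ fixes. This gives $a_x(0)$ for $\lambda_x$, $b_x(0)$ for $\rho_x$, and $1$ otherwise. These are the boundary factors in Eq. (1).

For positivity, observe that all diagonal entries of $\mathbf D$ except the first are at most $\tau$. Hence

$$|W_{c,s}^\top\mathbf DU_{c',s'}-1|\le\tau d^{\,l+r}H^2=\tfrac12 .$$

For strength $\delta\le\tau^{k+1}/4$, we have $|a_x(c)/a_x(0)-1|\le e^{2\delta}-1\le\tau^{k+1}$. So all entries of $\lambda_x/a_x(0)$ except the first are at most $\tau$ in absolute value. The same holds for $\rho_x/b_x(0)$. Therefore

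$$\left|\frac{\lambda_x^\top E_s\rho_x}{a_x(0)b_x(0)}-1\right|\le d^2H\tau\le\tfrac12 .\qquad■$$

**Proof of Theorem 2(b) and (c)** For (b), take $d=C$ and $\delta_0=\tau^{k+1}/4$, and apply Lemmas 4, 5 and 1.

For (c), Lemma 4 gives, for some fixed $d_0\ge2$, an anchored decomposition of length at most $4R(d_0,d_0^\gamma)\le d_0^{\,\omega(\gamma)+\eta}$. Let $H_0$ bound its entries. Its $n$-th tensor power is, after reordering coordinates, an anchored decomposition for $d=d_0^n$ with entries bounded by $H_0^n$. Take the least $n$ with $d\ge C$. Then the length is at most $(d_0C)^{\omega(\gamma)+\eta}$, and $1/\tau$ is bounded by a fixed power of $C$. Lemmas 5 and 1 finish the proof. ■

**Larger weights.** The restriction on the strength cannot be dropped. For $r=1$, the window construction can be optimal. Moreover, a polynomial saving valid for all vocabularies requires polynomially small weights. Write $\hat a$ for a nonnegative vector $a$ normalized to sum one.

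**Theorem 3** *Let $r=1$.*

*(a) Suppose that for all concepts $i,j$ there is a word $x(i,j)$ for which $\hat a_x(i)$ and $\hat b_x(j)$ both exceed $2^{-1/(l+1)}$. Then $S(\Lambda)=C^{l+2}$.*

*(b) For every $0<\delta\le1$, there is a CRF of strength $\delta$ with $V=4^C$ and*
$$S(\Lambda)\ge \kappa_l\,\delta^{5(l+1)}\,C^{l+2}/(\ln C)^{2l},$$
*where $\kappa_l>0$ depends only on $l$.*

The assumption in (a) holds on a nonempty open set of weights whenever $V\ge C^2$.

**Proof** For $r=1$, the variables $t',y'$ are absent. Normalizing Eq. (3) over $(i,t,j)$ gives

$$\mu_{x,y}:=\hat a_x\otimes\hat a_{y_1}\otimes\dots\otimes\hat a_{y_{l-1}}\otimes\hat b_x=\sum_{s:\,c(s)=c}\pi_s(x,y)\,\hat f_s\otimes\hat h_{s,y},\tag{8}$$

where $\pi(x,y)$ is a probability vector. The distribution $\hat f_s$ of $(i,t)$ depends on neither $x$ nor $y$. The distribution $\hat h_{s,y}$ of $j$ does not depend on $x$. If $f_s$ or $h_s(\cdot,y)$ vanishes, we use any fixed distribution and $\pi_s=0$.

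(a) Given $(i,t,j)$, choose $x=x(i,j)$ and $y_m=x(t_m,0)$. Then $\mu_{x,y}(i,t,j)>1/2$. So some state has both $\hat f_s(i,t)>1/2$ and $\hat h_{s,y}(j)>1/2$. This state determines $(i,t)$, hence $y$, and hence $j$. Thus $M_c\ge C^{l+1}$ for every $c$, which matches Eq. (2).

(b) The words are the pairs $(\sigma,\sigma')$ of vectors in $\{\pm1\}^C$, with $\beta^-=\delta\sigma_c$ and $\beta^+=\delta\sigma'_c$. Fix $c$. We may assume $M_c\le C^{l+1}$. Set

$$\vartheta=\tanh\delta,\qquad \varepsilon=\vartheta^{l+1},\qquad q=\ln\big(4(2C)^{l+1}\big),\qquad \xi=\frac{\varepsilon^2}{4e^2q^l}.$$

Draw $x,y_1,\dots,y_{l-1}$ independently and uniformly. The $l+1$ factors of $\mu_{x,y}$ are then proportional to $1+\vartheta\sigma$ for independent sign vectors $\sigma$. Let $\chi(i,t)$ be the product of the signs that $(i,t)$ selects from the first $l$ vectors. Let $\chi'(j)$ be the sign that $j$ selects from the last.

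With probability at least $2^{-l-1}$, all these vectors have mean $\bar\sigma\ge0$. Each factor then has entries at most $2/C$, and its expected sign is $(\bar\sigma+\vartheta)/(1+\vartheta\bar\sigma)\ge\vartheta$. Consequently,

$$\max\mu_{x,y}\le(2/C)^{l+1},\qquad \langle\mu_{x,y},\chi\otimes\chi'\rangle\ge\varepsilon.\tag{9}$$

Call a distribution *flat* if all its entries are at most $\xi$. If $\hat f_s$ is flat, then $Y=\langle\hat f_s,\chi\rangle$ is a polynomial of degree $l$ in independent uniform signs, with $\mathbb EY^2\le\xi$. For such polynomials and $q\ge2$, Bonami's inequality states that $\|Y\|_q\le(q-1)^{l/2}\|Y\|_2$ [16, Thm. 9.21]. Markov's inequality gives $\Pr(|Y|>\varepsilon/2)\le e^{-q}$. Conditionally on $y$, the same bound holds for $\langle\hat h_{s,y},\chi'\rangle$ if $\hat h_{s,y}$ is flat.

Since $2M_ce^{-q}\le2^{-l-2}$, some choice of words satisfies Eq. (9) while every flat distribution has correlation at most $\varepsilon/2$ in absolute value. By Eq. (8), the states for which neither distribution is flat then have total weight at least $\varepsilon/2$. Each such state satisfies $\pi_s\xi^2\le(2/C)^{l+1}$. Hence

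$$M_c\ge(\varepsilon/2)\,\xi^2\,(C/2)^{l+1}.$$

Use $\tanh\delta\ge\delta/2$ and sum over $c$. ■

## 3. Gaussian HMMs

We now replace the words by feature vectors and the emission probabilities by densities. The concepts act as frame labels, and Def. 1 is required at every sequence of vectors. Lemma 1 holds for integrable emission weights. Eq. (3) and Lemmas 2 and 5 never used that the vocabulary is finite.

**Log-linear mixtures.** Here an explicit model takes the place of "almost all weights". For $x=(z,z')\in\mathbb R^C\times\mathbb R^C$ and $\delta>0$, let

$$a_x(c)=\sum_{i=0}^{C-1}\exp\big(z_i+\delta[i=c]\big),\qquad b_x(c)=\sum_{j=0}^{C-1}\exp\big(z'_j+\delta[j=c]\big).\tag{10}$$

Let $A$ be arbitrary, and let each $\log B(c,x)$ be an affine function of $x$.

**Theorem 4** *Every HMM equivalent to the model in Eqs. (1) and (10) has at least $C\,R(C-1,K)$ states, whatever its emission densities. If $\delta\le\delta_0(C,l,r)$, there is an equivalent HMM with at most $C(R(C,K)+3CK)$ states whose emissions are Gaussian mixtures with identity covariance.*

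**Proof** The vector $a_x$ is the image of $(e^{z_i})_i$ under the invertible matrix $\mathbf 1\mathbf 1^\top+(e^\delta-1)I$, and likewise for $b_x$. So the pairs $(a_x,b_x)$ fill an open set. Lemmas 2 and 3 give the lower bound.

For the upper bound, use Eq. (6) with $d=C$. The expression $w_s\lambda_x^\top E_s\rho_x$ is bilinear in $(a_x,b_x)$, so it equals $\sum_{i,j}w_{sij}\exp(z_i+z'_j)$. The coefficient $w_{sij}$ is its value at the vectors $(e^{\delta[i=c]})_c$ and $(e^{\delta[j=c]})_c$. These have strength $\delta$, so $w_{sij}>0$ by Lemma 5.

Multiply all emission weights by $\exp(-\|x\|^2/2)$, which leaves the posteriors unchanged. Each emission weight is now a positive combination of Gaussian densities with identity covariance. Apply Lemma 1. ■

**Single log-linear factors.** Without mixtures, the saving can disappear. Let $r=1$, $\beta^\pm(c,x)=\theta^\pm(c)^\top x$, and assume that the $2C$ vectors $\theta^\pm(c)$ are linearly independent. However short these vectors are, suitable $x$ satisfy the assumption of Theorem 3(a). Hence $C^{l+2}$ states are necessary. The window construction attains this number with one Gaussian per state.

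## 4. Numerical Examples

The Media task in [1] has $C=146$ concepts and $V=2{,}210$ words. With features on the current word only, 146 states suffice. With the previous and the next word added, Theorem 1 gives exactly $146\cdot2{,}210=322{,}660$ states for almost all weights. A particular trained model, for instance one with many zero weights, may lie in the exceptional set.

For the second example, take $(l,r)=(2,1)$ and $C=16$. Under the assumption of Theorem 3(a), exactly $16^4=65{,}536$ states are needed. Four levels of Strassen's algorithm [17] give $R(16,16)\le7^4$. By Theorem 2(b), every CRF with the same features and sufficiently small context weights therefore has an equivalent HMM with at most $16\,(2{,}401+768)=50{,}704$ states.

## 5. Conclusions

The equivalence of [1] extends to context features, but in general not with the same number of states. For context words at distances one and two, a vocabulary of at least $2C^5$ words, and almost all sufficiently small context weights, the smallest equivalent HMM has $C^{1+\omega+o(1)}$ states. In this regime, lowering the exponent of the transformation is the same problem as lowering the exponent of matrix multiplication. In particular, $C^{3+o(1)}$ states suffice if and only if $\omega=2$. On an open set of larger weights, the $C^4$ windows are optimal.

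These results concern exact equivalence and count states. The constructed HMMs have dense transition matrices, and we make no claim about decoding time. We have not determined the smallest vocabulary for which Theorem 2(a) holds, nor the worst case over all weights when both distances exceed one.
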